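\documentclass[11pt]{article}
\usepackage[margin=.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Unlikely Is It That PhaseLift Fails?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cand\`es and Li proved that PhaseLift solves $m\ge c_0n$ random quadratic
equations in $n$ unknowns except with probability $O(e^{-\gamma m})$. We find
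the true failure probability, which is superexponentially small. For
$n\ll m\ll n^2$ it is $((4+o(1))\,n/m)^{m/2}$ for real signals and
$((8\pi/e+o(1))\,n/m)^{m/2}$ for complex ones. The answer is the same for one
signal as for all signals at once, with or without the trace objective. We also
find the constant when $m$ is proportional to $n^2$, and we identify the cause
of failure: given that a signal is missed, nearly all of its measured
intensities are nearly equal.
\end{abstract}

\section{Introduction}

Let $x_0\in\F^n$, with $\F=\R$ or $\mathbb{C}$, be observed through the intensities
\begin{equation}\label{eq:quad}
b_i=|\ip{a_i}{x_0}|^2,\qquad i=1,\dots,m.
\end{equation}
PhaseLift \cite{CESV,CSV} looks for $x_0x_0^*$ by solving
\begin{equation}\label{eq:PL}
\text{minimize }\tr X\quad\text{subject to}\quad X\succeq0,\quad
a_i^*Xa_i=b_i,\ \ i=1,\dots,m.
\end{equation}
We take the $a_i$ to be independent standard real or complex Gaussian vectors,
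with $\E a_ia_i^*=I$. Two probabilities measure the reliability of the method.
\begin{itemize}
\item $p_m$ is the probability that, for a fixed $x_0\ne0$, the matrix
$x_0x_0^*$ is not the unique minimizer of \eqref{eq:PL}.
\item $P_m$ is the probability that there is some $x_0$ for which $x_0x_0^*$ is
not the unique feasible point.
\end{itemize}
Thus $p_m\le P_m$, and the other usual notions of failure lie in between.
Neither number changes if the $a_i$ are uniform on a sphere. The bound
$p_m\le3e^{-\gamma m/n}$ was proved in \cite{CSV} for $m\ge c_0n\log n$.
Cand\`es and Li asked whether this probability could be improved, and showed the
following.

\begin{theorem}[\cite{CL}]\label{thm:CL}
There are constants $c_0,\gamma>0$ such that $P_m=O(e^{-\gamma m})$ for $m\ge c_0n$.
\end{theorem}

Later work has treated higher ranks, heavy tails and stability constants
\cite{Tropp,KRT,HL,SX}. To our knowledge, $e^{-\gamma m}$ has remained the best
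bound on the probability of failure, and no lower bound is available in this
range.

The matter is specific to the relaxation. The equations \eqref{eq:quad} almost
surely determine every signal up to phase once $m\ge2n-1$ in the real case
\cite{BCE} and $m\ge4n-4$ in the complex case \cite{CEHV}. For PhaseLift, linear
algebra gives $P_m=0$ only when $m$ reaches the dimension
\[
d=n+\beta n(n-1)/2\qquad(\beta=1\text{ for }\R,\ \ \beta=2\text{ for }\mathbb{C})
\]
of the space of self-adjoint matrices. So we ask:
\begin{quote}\em
How small is the probability of failure between $m=c_0n$ and $m=d$? Is it much
larger for all signals than for one? What do the data look like when failure
does occur?
\end{quote}

To state the answer, put $V_s(x)=\frac12x^2-\frac12(x-s)_+^2$ for $s>0$, and
\begin{equation}\label{eq:rho}
\Lambda(s)=\frac34+\sup_\mu\Big\{\iint\log|x-y|\,d\mu(x)d\mu(y)-\int V_s\,d\mu\Big\},
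\qquad \rho(t)=\inf_{s>0}s\,e^{\Lambda(s)/t}.
\end{equation}
Here $\mu$ ranges over probability measures on $\R$ with $\int V_s\,d\mu<\infty$,
and $0<t<1$. We set $\rho(0)=2$. We shall see that $\rho$ is continuous and
nonincreasing on $[0,1)$, and that $\rho\ge e^{-5/4}$.

\begin{theorem}\label{thm:main}
Suppose that $m/n\to\infty$ and $m/d\to t\in[0,1)$. Then both $p_m$ and $P_m$
are of the form
\begin{equation}\label{eq:main}
\Big(\big(\kappa\,\rho(t)^2+o(1)\big)\,\frac nm\Big)^{m/2},
\end{equation}
where $\kappa=1$ in the real case and $\kappa=2\pi/e$ in the complex case.
\end{theorem}

For instance, for every $\eta\in(0,4)$ there is a $C$ such that, in the real case,
\[
\Big(\frac{(4-\eta)n}{m}\Big)^{m/2}\le p_m\le P_m\le\Big(\frac{(4+\eta)n}{m}\Big)^{m/2}
\qquad\text{whenever } Cn\le m\le n^2/C.
\]
At a large oversampling ratio $m/n=c_0$, the correct exponent in
Theorem~\ref{thm:CL} is therefore $\gamma=\frac12\log(c_0/4)+o(1)$. Asking for
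all signals and discarding the objective together cost only a factor $e^{o(m)}$.
We do not determine the exact exponent at a fixed ratio $m/n$, and we do not
treat the window $m=(1-o(1))d$.

The intensities of a unit vector normally follow the density
$f(b)=(2\pi b)^{-1/2}e^{-b/2}$ in the real case and $f(b)=e^{-b}$ in the complex
case. Our second result says that failure makes this distribution collapse to a
point.

\begin{theorem}\label{thm:flat}
In the setting of Theorem~\ref{thm:main}, fix $\gamma>0$. Let $\mathcal B$ be
the event that for some unit vector $x_0$, the matrix $x_0x_0^*$ is not the
unique feasible point and $|\sqrt{b_i}-1|>\gamma$ for more than $\gamma m$
indices $i$. Then there is $c>0$ such that $\P(\mathcal B)\le e^{-cm}p_m$ for
all large $n$.
\end{theorem}

Hence, conditionally on either kind of failure, every signal that is missed has
nearly constant data with probability at least $1-e^{-cm}$. This suggests where
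the number 4 comes from. The data that can be imitated by positive matrices of
trace at most one on $x_0^\perp$ form a convex body. For $n\ll m\ll n^2$ it has
about the volume of a ball of radius $2\sqrt n$ around $(1,\dots,1)$, namely
$(8\pi e\,n/m)^{m/2}$. The density of the data there is about $f(1)^m$, which is
$(2\pi e)^{-m/2}$ in the real case.

For noisy data $b_i=|\ip{a_i}{x_0}|^2+w_i$, the program proposed in \cite{CL} is
\begin{equation}\label{eq:l1}
\text{minimize }\sum_i|a_i^*Xa_i-b_i|\quad\text{subject to}\quad X\succeq0.
\end{equation}
It is shown there that $\|\hat X-x_0x_0^*\|_F\le C_0\|w\|_1/m$ for all $x_0$ and
$w$, except with probability $O(e^{-\gamma m})$. For a fixed $C_0$, this
exponential order cannot be improved (see Section~\ref{sec:stab}). A polynomial
loss in $m/n$, however, is enough to reach the noiseless rate. We write
$\|\cdot\|_*$ for the nuclear norm.

\begin{theorem}\label{thm:stab}
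In the setting of Theorem~\ref{thm:main}, outside an event whose probability has
the form \eqref{eq:main}, every solution of \eqref{eq:l1} satisfies
$\|\hat X-x_0x_0^*\|_*\le2(m/n)^7\,\|w\|_1/m$, for all $x_0$ and $w$.
\end{theorem}

When the null space of the measurements is uniformly oriented, failure
probabilities of convex programs are given by conic integral geometry
\cite{ALMT}, and exact exponents are known for $\ell_1$ minimization
\cite{Stojnic}. The null space in \eqref{eq:PL} is not of this kind. The closest
work on rank-one measurements concerns fitting an ellipsoid to Gaussian points,
that is, solving $a_i^*Xa_i=1$ with $X\succeq0$. Bandeira and Maillard \cite{BM}
located the threshold $m\sim n^2/4$ for approximate fitting by comparing
$a_ia_i^*$ with a Gaussian matrix, and the exact problem has since been settled;
see \cite{KS,CPTX}. These results describe typical samples. We use the same
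comparison, including a polynomial approximation step that goes back to
Montanari and Saeed \cite{MS}, but we apply it multiplicatively to an expected
volume. This gives access to rare events. We pass from approximate to exact
solutions by a submultiplicativity argument.

\section{Proofs}

Throughout, $m/n\to\infty$ and $m/d\to t<1$, and inequalities are meant for
large $n$. We put
\[
\eps=\sqrt{n/m},\qquad M=f(1)=\max_{b>0}bf(b),\qquad \nu(t)=\sqrt{2\pi e}\,\rho(t).
\]
Theorem~\ref{thm:main} says that $p_m^{1/m}$ and $P_m^{1/m}$ are asymptotic to
$M\nu(t)\eps$. Note that $\eps\to0$ and $\eps n\to\infty$.
Sections~\ref{sec:compare} and \ref{sec:gauss} use only that
$\eps\sim\sqrt{n/m}$. Their results may thus be applied in dimension $n-1$, or
with $(1-o(1))m$ equations, without changing $\eps$.

The operator norm is $\|\cdot\|$. Let
\[
\Delta=\{R\succeq0:\tr R\le1\},\qquad \cD=\{R\succeq0:\tr R=1,\ \|R\|\le\eps\}.
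\]
Writing $S=BB^*$ and covering the Frobenius unit ball of $\F^{n\times k}$, we see that
\begin{equation}\label{eq:net}
\{S\in\Delta:\operatorname{rank}S\le k\}\ \text{ contains a $\gamma$-net for
$\|\cdot\|_*$ of size at most }(1+4/\gamma)^{2nk}.
\end{equation}
Let $\cA(X)=(a_i^*Xa_i)_{i\le m}$ and $\cG(X)=(\ip{\Gamma_i}{X})_{i\le m}$. Here
the $\Gamma_i$ are independent copies of the GOE or GUE matrix $\Gamma$,
normalized so that $\ip{\Gamma}{X}\sim\mathcal N(0,2\|X\|_F^2/\beta)$. The symbol
$\cU(X)=(\ip{U_i}{X})_{i\le m}$ stands for either map, and
\[
\Xi=\sup_{\|X\|_*\le1}\|\cU(X)\|_1=\sup_{\|u\|_2=1}\|\cU(uu^*)\|_1 .
\]
We use symmetrization, contraction, Gaussian concentration, Sudakov's
inequality and the equivalence of moments of Gaussian polynomials in their
standard forms \cite{LT}.

\subsection{Comparison of volumes}\label{sec:compare}

We start with two estimates for the measurement maps.

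\begin{lemma}\label{lem:event}
For both maps, $\E e^{c\Xi}\le e^{Cm}$ with numerical constants $c,C>0$. For the
map $\cA$, the event
\[
E=\Big\{\Xi\le m/\eps\ \text{ and }\ \sup_{R\in\cD}\|\cA(R)-\mathbf 1\|_1\le C\eps^{1/4}m\Big\}
\]
satisfies $\P(E^c)\le e^{-cm/\sqrt\eps}$. In particular, $\P(E^c)\le\eps^{2m}$.
\end{lemma}

\begin{proof}
The variable $\Xi$ is at most twice the maximum of $\|\cU(uu^*)\|_1$ over a
$1/4$-net of the sphere, which has at most $9^{2n}$ points. Each
$\|\cU(uu^*)\|_1$ is a sum of $m$ independent subexponential variables. This
gives the first claim, and $\P(\Xi>m/\eps)\le e^{Cm-cm/\eps}$.

Next let $\Psi^2=\sup_{R\in\cD}\sum_i(\|R^{1/2}a_i\|_2-1)^2$. We have
$(\sqrt y-1)^2\le|y-1|$, and $\E|a_i^*Ra_i-1|\le\sqrt2\|R\|_F\le\sqrt{2\eps}$ on
$\cD$. With independent signs $\sigma_i$, symmetrization and contraction give
\[
\E\Psi^2\le m\sqrt{2\eps}+4\E\Big\|\sum_i\sigma_i(a_ia_i^*-I)\Big\|
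\le m\sqrt{2\eps}+C\sqrt{mn}\le C'\sqrt\eps\,m .
\]
The middle step is Bernstein's inequality on the same net. Since $\Psi$ is
$\sqrt\eps$-Lipschitz in $(a_1,\dots,a_m)$, we get $\Psi\le C\eps^{1/4}\sqrt m$
except with probability $e^{-m/(2\sqrt\eps)}$. Finally,
$\|\cA(R)-\mathbf 1\|_1\le2\sqrt m\,\Psi+\Psi^2$ on $\cD$.
\end{proof}

For a bounded nonempty set $K\subset\R^m$ and $h>0$, define the smoothed volume
\[
W_h(K)=\int_{\R^m}\sup_{y'\in K}e^{-\|y-y'\|_1/h}\,dy .
\]
It is monotone, translation invariant and subadditive under unions. It is at
least $\vol(K)$ and at least $(2h)^m$, and $W_h(\lambda K)\le\lambda^mW_h(K)$ for
$\lambda\ge1$. In the rest of this subsection, $h$ is a fixed positive multiple
of $\eps$, and constants may depend on that multiple.

We first replace the supremum over $\cU\Delta$ by an average. Fix $0<\eta\le1$
and an integer $k\ge8/\eta^2$. Let $\Pi$ be the law of $BB^*$, where $B$ is
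uniform in $\{B\in\F^{n\times k}:\|B\|_F\le1+\eta\}$. It is supported in
$\Delta'=(1+\eta)^2\Delta$. For $q\ge1$ and a Borel set $T\subset\Delta'$, put
\[
F(\cU,T)=\int_{\R^m}\Big(\int_Te^{-q\|y-\cU(Q)\|_1/h}\,d\Pi(Q)\Big)^{1/q}dy .
\]
This is subadditive in $T$, and
\begin{equation}\label{eq:FW}
F(\cU,T)\le W_h(\cU\Delta')\le(1+\eta)^{2m}\,W_h(\cU\Delta).
\end{equation}
The reverse inequality rests on the classical device of reducing the rank by
Gaussian sampling \cite{Barvinok}.

\begin{lemma}\label{lem:rank}
With a numerical constant $C$,
\[
W_h(\cU\Delta)\le\exp\Big(\frac{C\,\Xi}{h\sqrt k}\Big)\Big(\frac{8e}{\eta}\Big)^{nk/q}F(\cU,\Delta').
\]
\end{lemma}

\begin{proof}
Fix $\cU$ and $R\in\Delta$, and let $R'=R+\eta I/n$. Let $\sqrt k\,B$ have $k$
independent columns, each distributed as a centered Gaussian vector $u$ with
covariance $R'$. By Chebyshev's inequality, $\|B\|_F>1+\eta$ has probability at
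most $2/(k\eta^2)\le1/4$. The $L^2$ and $L^1$ norms of a quadratic Gaussian
polynomial are equivalent, so
\[
\E\|\cU(BB^*-R')\|_1\le\frac1{\sqrt k}\sum_i\big(\E\ip{U_i}{uu^*}^2\big)^{1/2}
\le\frac{C'}{\sqrt k}\E\|\cU(uu^*)\|_1\le\frac{2C'\Xi}{\sqrt k}.
\]
Thus with probability at least $1/2$, $B$ lies in the ball and
$\|\cU(BB^*-R')\|_1\le C\Xi/\sqrt k$, where $C=8C'$.

Let $D=\beta nk$. The density of $B$ is at most $(D/2\pi\eta)^{D/2}$, and the
ball has volume at most $(8\pi e/D)^{D/2}$. Hence
\[
\Pi\big\{Q:\|\cU(Q-R')\|_1\le C\Xi/\sqrt k\big\}\ge\tfrac12(\eta/4e)^{D/2}\ge(\eta/8e)^{nk}.
\]
Restrict the inner integral in $F$ to this set, take the supremum over $R$, and
integrate in $y$. The shift by $\eta\,\cU(I)/n$ does not affect $W_h$.
\end{proof}

Take $\eta=q=1$, so that $F(\cU,\Delta')=(2h)^m$, and let $k$ be a large multiple
of $h^{-2}$. Then $nk=O(m)$, and Lemmas~\ref{lem:event} and \ref{lem:rank} give
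$\E W_h(\cU\Delta)^2\le(C\eps)^{2m}$. Consequently, for every event $A$,
\begin{equation}\label{eq:CS}
\E\big[W_h(\cU\Delta)1_A\big]\le(C\eps)^m\,\P(A)^{1/2}.
\end{equation}

The next lemma handles a single equation.

\begin{lemma}\label{lem:swap}
Fix $q\ge1$. Let $\mathcal T_n$ be sets of self-adjoint matrices on which,
uniformly, $\|B\|_F=O(1)$ and $\|B\|+|\tr B|=o(1)$. For a probability measure
$\mu$ on $\mathcal T_n$, let
\[
J(\mu,U)=\int_\R\Big(\int e^{-q|y-\ip UB|}\,d\mu(B)\Big)^{1/q}dy .
\]
Then $\E J(\mu,a_1a_1^*)=(1+o(1))\E J(\mu,\Gamma)$, uniformly in $\mu$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $J\ge2$, so it is enough to show that the difference
of the expectations tends to zero. In both cases the variables $\ip UB$ are
uniformly subexponential. By Jensen's inequality again, the expected integrand
is at most $Ce^{-c|y|}$. By dominated convergence we may therefore fix $y$.

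Approximate $x^{1/q}$ uniformly on $[0,1]$ by polynomials. It remains to compare
$\E\prod_{j\le l}e^{-q|y-\ip U{B_j}|}$ for fixed $l$, uniformly over
$B_j\in\mathcal T_n$. Now $e^{-q|\cdot|}$ is the Fourier transform of a Cauchy
distribution. By bounded convergence it is enough to compare
$\E e^{\mathrm i\ip UB}$ for $B=\sum_js_jB_j$ with fixed reals $s_j$. We have
$\E e^{\mathrm i\ip\Gamma B}=e^{-\|B\|_F^2/\beta}$, while
\[
\E e^{\mathrm i\,a_1^*Ba_1}=\prod_j\big(1-2\mathrm i\lambda_j(B)/\beta\big)^{-\beta/2}
=\exp\big(\mathrm i\tr B-\|B\|_F^2/\beta+O(\|B\|\,\|B\|_F^2)\big).
\]
The difference tends to zero uniformly.
\end{proof}

Quadratic forms $a_1^*Ra_1$ with $R\in\Delta$ need not be close to Gaussian. But
volume is translation invariant, so only differences of nearby matrices matter.
This leads to the main comparison.

\begin{lemma}\label{lem:univ}
$\E W_h(\cA\Delta)=e^{o(m)}\,\E W_h(\cG\Delta)$.
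\end{lemma}

\begin{proof}
Let $\cU,\cU'$ be the two maps, in either order, and fix $\eta\in(0,1]$. By
\eqref{eq:CS}, Lemma~\ref{lem:event} and $W_h\ge(2h)^m$, there is a constant $L$
such that $\{\Xi>Lm\}$ contributes at most half of $\E W_h(\cU\Delta)$. In
Lemma~\ref{lem:rank} take $k=\lceil(CL/\eta h)^2\rceil$. Since $nk=O(m)$, a large
enough constant $q$ gives
\begin{equation}\label{eq:WF}
\E W_h(\cU\Delta)\le2e^{2\eta m}\,\E F(\cU,\Delta').
\end{equation}

We claim that $\Delta'$ can be partitioned into at most $e^{\eta m}$ Borel cells
such that, within each cell,
\begin{equation}\label{eq:cell}
\|Q-Q'\|_F=O(h),\qquad\|Q-Q'\|+|\tr(Q-Q')|=O(\eps^{3/2})=o(h).
\end{equation}
The Gaussian width of $\Delta'$ is $O(\sqrt n)$. By Sudakov's inequality,
$\Delta'$ is covered by $e^{\eta m/2}$ Frobenius balls of radius
$C\eps/\sqrt\eta$. Each $Q\in\Delta'$ is within $\eps^{3/2}$, in operator norm,
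of an element of $\Delta'$ of rank at most $4\eps^{-3/2}$. By \eqref{eq:net},
$\Delta'$ is thus covered by $\exp(O(n\eps^{-3/2}\log(1/\eps)))=e^{o(m)}$
operator-norm balls of radius $2\eps^{3/2}$. Refine these two covers by
$O(\eps^{-3/2})$ intervals for the trace. The claim follows.

Fix a cell $T$ with $\Pi(T)>0$ and a point $Q_0\in T$. We replace $U_i$ by
$U_i'$ one index at a time. At step $i$, freeze the other matrices and the
coordinates $y_j$, $j\ne i$. Substitute $y_i=\ip{U_i}{Q_0}+hy$. The integral over
$y_i$ in $F$ becomes $J(\mu,U_i)$ times a factor that does not involve $U_i$.
Here $\mu$ is the law of $(Q-Q_0)/h$ when $Q$ is drawn from $\Pi|_T$, reweighted
by the frozen terms and normalized. By \eqref{eq:cell} and Lemma~\ref{lem:swap},
each replacement changes the expectation by a factor $1+o(1)$, uniformly. Hence
$\E F(\cU,T)\le e^{o(m)}\E F(\cU',T)$.

Summing over the cells and using \eqref{eq:WF} and \eqref{eq:FW}, we obtain
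\[
\E W_h(\cU\Delta)\le e^{3\eta m+o(m)}(1+\eta)^{2m}\,\E W_h(\cU'\Delta).
\]
Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

\subsection{The Gaussian volume}\label{sec:gauss}

We need three facts of convex geometry. Let $K$ be a convex body in $\R^d$ with
intrinsic volumes $V_j(K)$, and put $r_j=j!\,(2\pi)^{-j/2}V_j(K)$, so that
$r_0=1$. Let $g,g_1,g_2,\dots$ be independent standard Gaussian vectors, and let
$\omega_j$ be the volume of the unit ball of $\R^j$.
\begin{itemize}
\item The expected volume of $\{(\ip{g_i}x)_{i\le j}:x\in K\}$ is $\omega_jr_j$ \cite{Tsirelson}.
\item The sequence $r_0,\dots,r_d$ is log-concave \cite{McMullen}. In
particular, $r_j^{1/j}$ is nonincreasing.
\item For $\lambda\ge0$,
$\E\exp\sup_{x\in\lambda K}(\ip gx-\|x\|_2^2/2)=\sum_jr_j\lambda^j/j!$ \cite{Vitale}.
\end{itemize}
We apply them to $K=\sqrt{2/\beta}\,\Delta$. Then $\E\vol(\cG\Delta)=\omega_mr_m$
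and $r_1=\E\lambda_{\max}(\Gamma)_+=(2+o(1))\sqrt n$.

We also use the free energy of a log-gas \cite[Section 2.6]{AGZ}. If $V$ is
continuous and $V(x)/\log|x|\to\infty$ as $|x|\to\infty$, then
\begin{equation}\label{eq:gas}
\frac1d\log\int_{\R^n}\prod_{i<j}|x_i-x_j|^\beta e^{-\frac{\beta n}2\sum_iV(x_i)}dx
\longrightarrow\sup_\mu\Big\{\iint\log|x-y|\,d\mu\,d\mu-\int V\,d\mu\Big\}.
\end{equation}
For $V=x^2/2$ the limit is $-3/4$, attained by the semicircle law on $[-2,2]$.

\begin{lemma}\label{lem:gauss}
The function $\rho$ is continuous and nonincreasing on $[0,1)$, and
$\rho\ge e^{-5/4}$. Moreover, $(\E\vol(\cG\Delta))^{1/m}\sim\nu(t)\eps$.
\end{lemma}

\begin{proof}
Since $\omega_m^{1/m}\sim\sqrt{2\pi e/m}$, the last claim says that
$r_m^{1/m}/\sqrt n\to\rho(t)$. Let
$\phi(\lambda)=\sup_{R\in\lambda\Delta}(\ip\Gamma R-\|R\|_F^2/\beta)$. For
$\sigma>0$ put
\begin{align*}
Y(\sigma)&=\sum_jr_j\sigma^{-j}=\E\int_0^\infty\sigma e^{\phi(\lambda)-\sigma\lambda}\,d\lambda,\\
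Z(\sigma)&=\E\sup_{\lambda\ge0}e^{\phi(\lambda)-\sigma\lambda}
=\E\exp\Big(\frac\beta4\|(\Gamma-\sigma I)_+\|_F^2\Big).
\end{align*}
As $\phi$ is nondecreasing, $Z(\sigma)\le Y(\sigma)$. With
$\sigma'=(1+1/d)\sigma$, we also have
$Y(\sigma)\le eY(\sigma')\le e(d+1)Z(\sigma)$. By the formula for the eigenvalue
density of $\Gamma$, $Z(s\sqrt n)$ is the ratio of the integrals in
\eqref{eq:gas} for $V_s$ and for $x^2/2$. Therefore
\[
\Lambda_n(s):=\max_j\frac1d\log\frac{r_j}{(s\sqrt n)^j}\longrightarrow\Lambda(s).
\]

Testing \eqref{eq:rho} with the semicircle law shows that $\Lambda\ge0$, and that
$\Lambda(s)>0$ for $s<2$. Testing with the uniform law on $[0,1/s]$, where
$V_s(x)\le sx$, gives $se^{\Lambda(s)}\ge e^{-5/4}$. Thus $\rho\ge e^{-5/4}$, and
$\rho$ is nonincreasing on $(0,1)$. By log-concavity,
\[
\frac1d\log\frac{r_m}{n^{m/2}}=\min_{s>0}\Big\{\Lambda_n(s)+\frac md\log s\Big\}.
\]
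The functions in braces are convex in $\log s$. For $0<t<1$, their limit tends
to infinity at both ends, so the minima converge. This gives
$r_m^{1/m}/\sqrt n\to\rho(t)$, and also $\rho(t)\le\lim r_1/\sqrt n=2$. The
function $t\log\rho(t)$ is concave, so $\rho$ is continuous on $(0,1)$.

Since $\Lambda$ is nonincreasing, for $s\le s_0<2$ we have
$se^{\Lambda(s)/t}\ge e^{-5/4}e^{(1/t-1)\Lambda(s_0)}$. This tends to infinity as
$t\to0$, so $\rho(t)\to2$. Finally, if $m/d\to0$, then
$r_j^{1/j}\le r_m^{1/m}\le r_1$ with $j=\lfloor t'd\rfloor$, for each fixed
$t'\in(0,1)$. Letting $t'\to0$ settles this case.
\end{proof}

It remains to remove the smoothing. For $\Omega\subset[m]=\{1,\dots,m\}$, let
$K_\Omega$ be the projection of $K$ onto the coordinates in $\Omega$. Its volume
is taken in $\R^\Omega$, and $\vol(K_\emptyset)=1$.

\begin{lemma}\label{lem:smooth}
Fix $0<\delta<1$ and $0<\eta<1/4$.
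\begin{enumerate}
\item[(i)] For every nonempty compact convex $K\subset\R^m$,
\[
W_{\delta^2\eps}(K)\le(1+2\delta)^m\sum_{\Omega\subset[m]}(\delta\eps)^{m-|\Omega|}\vol(K_\Omega).
\]
\item[(ii)] Let $c_0=1,c_1,\dots,c_m\ge0$ satisfy $c_{i+j}\le c_ic_j$ and
$c_j\le(C_1n/j)^{j/2}$. If $\ell/m\to1-\eta$, then, with $C$ depending only on $C_1$,
\[
\eps^{-m}\sum_j\binom mj(\delta\eps)^{m-j}c_j\le(C\delta^{\eta/2})^m+e^{C\eta\log(1/\eta)m}\,\eps^{-\ell}c_\ell .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Tile $\R^m$ by cubes of side $u=\delta\eps$ centered at the points of
$u\mathbb Z^m$. The maxima of $e^{-\|y\|_1/(\delta^2\eps)}$ over these cubes sum
to $(1+1/\sinh(1/2\delta))^m\le(1+2\delta)^m$. Hence
$W_{\delta^2\eps}(K)\le(1+2\delta)^m\vol(K+[0,u]^m)$. Adding the segment
$[0,u]e_i$ to a convex set increases its volume by $u$ times the volume of its
projection along $e_i$. Iterating gives
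$\vol(K+[0,u]^m)=\sum_\Omega u^{m-|\Omega|}\vol(K_\Omega)$.

(ii) We have $\eps^{-j}c_j\le(2C_1m/j)^{j/2}\le e^{C_1m}$. The terms with
$j<\ell$ therefore sum to at most $2^me^{C_1m}\delta^{\eta m/2}$. For $j=\ell+i$
with $0\le i\le2\eta m$, use $\eps^{-j}c_j\le\eps^{-\ell}c_\ell\cdot\eps^{-i}c_i$.
Both $\eps^{-i}c_i$ and $\sum_{j\ge\ell}\binom mj$ are at most
$e^{O(\eta\log(1/\eta))m}$.
\end{proof}

\begin{corollary}\label{cor:vol}
For every fixed $\delta>0$,
$\E W_{\delta^2\eps}(\cA\Delta)\ge((\nu(t)-o(1))\eps)^m$. For every
$\nu'>\nu(t)$ there is a fixed $\delta>0$ such that
$\E W_{\delta^2\eps}(\cA\Delta)\le(\nu'\eps)^m$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:univ} we may work with $\cG$. The lower bound is then
Lemma~\ref{lem:gauss}. For the upper bound, apply Lemma~\ref{lem:smooth} with
$c_j=\omega_jr_j\le\omega_jr_1^j\le(C_1n/j)^{j/2}$. These expected volumes are
submultiplicative, because a set lies in the product of two complementary
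coordinate projections, and the two projections are independent. By
Lemma~\ref{lem:gauss},
$(\eps^{-\ell}c_\ell)^{1/\ell}\to\nu((1-\eta)t)/\sqrt{1-\eta}$. Choose $\eta$
small, and then $\delta$ small.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We prove the upper bound in a stronger form, which will also give the other two
theorems.

\begin{lemma}\label{lem:upper}
Let $\mathcal F$ be the event that some self-adjoint $H$, with $\|H\|_*=1$ and at
most one negative eigenvalue, satisfies $\|\cA(H)\|_1\le\eps^{14}m$. Then
$\P(\mathcal F)\le((M\nu(t)+o(1))\eps)^m$.
\end{lemma}

If $X\succeq0$, then $X-x_0x_0^*$ has at most one negative eigenvalue. So
$P_m\le\P(\mathcal F)$.

\begin{proof}
By Lemma~\ref{lem:event} it suffices to bound $\P(\mathcal F\cap E)$.

\emph{Decomposition.} Given $H$, let $v$ be a unit eigenvector for its least
eigenvalue $-\theta$. Then $H=-\theta vv^*+Q$, where $Q\succeq0$ and $Qv=0$. Let
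$\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $Q$, and put
$\tau_j=\sum_{i>j}\lambda_i$. Stop at the first $j\ge0$ for which
$\tau_j\le\eps^{12}$ or $\lambda_{j+1}\le\eps\tau_j$. Each earlier step
multiplies $\tau_j$ by at most $1-\eps$, so
$j\le k:=\lceil12\eps^{-1}\log(1/\eps)\rceil$. We obtain
\[
H=-\theta vv^*+S+\tau R,\qquad S,R\in\Delta,\quad Sv=Rv=0,\quad\operatorname{rank}S\le k,
\]
where either $\tau\le\eps^{12}$ (Case 1), or $\tau>\eps^{12}$ and $R\in\cD$ (Case 2).

\emph{Discretization.} Let $\gamma=\eps^{15}/5$. After adjusting the phase of
$v$, a rotation $O$ with $\|O-I\|\le\gamma$ takes $v$ to a point of a fixed
$\gamma$-net of the sphere. Conjugating by $O$ changes $H$ by at most $2\gamma$
in nuclear norm. Now round $\theta$ and $\tau$ up to multiples of $\gamma$, and
move $S$ to the net \eqref{eq:net} for the orthogonal complement of the new $v$.
Keeping the same letters, we get
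\begin{equation}\label{eq:Hp}
H'=-\theta vv^*+S+\tau R,\qquad\|H-H'\|_*\le\eps^{15},\qquad Sv=Rv=0.
\end{equation}
Here $(v,\theta,S,\tau)$ belongs to a deterministic list of size
$e^{O(nk\log(1/\eps))}=e^{o(m)}$. The matrix $R$ is not discretized.

\emph{Case 1.} The matrix $H''=S-\theta vv^*$ is within $2\eps^{12}$ of $H$ in
nuclear norm. It has rank at most $k+1$, so $\|H''\|\ge\eps^2$. On $E$ we have
$\|\cA(H'')\|_1\le3\eps^{11}m$, so $|a_i^*H''a_i|\le6\eps^{11}$ for at least half
of the indices. For a fixed $H''$, each such inequality has probability at most
$C\eps^{9/2}$. To see this, condition on all but the component of $a_i$ along a
leading eigenvector, and note that $f$ gives mass at most $C\sqrt l$ to an
interval of length $l$. Thus Case 1 has probability at most
$e^{o(m)}2^m(C\eps^{9/2})^{m/2}\le\eps^{2m}$.

\emph{Case 2.} Let $g_i$ be the projection of $a_i$ onto $v^\perp$, and put
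\[
z_i=|\ip{a_i}v|^2,\qquad s_i=g_i^*Sg_i/\tau\ge0,\qquad\xi_i=\theta z_i/\tau-s_i .
\]
On $E$ we have $\|\xi-\cA(R)\|_1=\|\cA(H')\|_1/\tau\le2\eps^2m$. Since $R\in\cD$,
it follows that $\|\xi-\mathbf 1\|_1\le C\eps^{1/4}m$. Hence there is a set
$\Omega$ of exactly $m'=m-\lceil\eps^{1/9}m\rceil$ indices such that
\begin{equation}\label{eq:hit}
|\xi_i-1|\le\eps^{1/8}\ \ (i\in\Omega),\qquad
\operatorname{dist}_{\ell_1}(\xi_\Omega,K_\Omega)\le2\eps^2m,
\end{equation}
where $K=\{(g_i^*Xg_i)_{i\le m}:X\in\Delta,\ Xv=0\}$. In particular $\theta>0$.
There are $e^{o(m)}$ choices of $\Omega$.

Fix the element of the list and $\Omega$, and condition on the $g_i$. This fixes
$K$ and the $s_i$, while the $z_i$ remain independent with density $f$. The
density of $\xi_i$ at a point $y>0$ is
\begin{equation}\label{eq:dens}
\frac{zf(z)}{y+s_i}\le\frac My,\qquad\text{where } z=\tau(y+s_i)/\theta .
\end{equation}
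Let $h$ be any fixed multiple of $\eps$. The set of points within $\ell_1$
distance $2\eps^2m$ of $K_\Omega$ has volume at most
$e^{2\eps^2m/h}W_h(K_\Omega)$. Therefore
\begin{equation}\label{eq:cond}
\P\big(\eqref{eq:hit}\mid g_1,\dots,g_m\big)\le e^{o(m)}M^m\,W_h(K_\Omega).
\end{equation}
Apply Corollary~\ref{cor:vol} in dimension $n-1$ with $m'$ equations, and note
that $\eps^{m'-m}=e^{o(m)}$. For every $\nu'>\nu(t)$, a suitable $h$ makes the
expectation of \eqref{eq:cond} at most $e^{o(m)}(M\nu'\eps)^m$. A union bound
finishes the proof.
\end{proof}

We turn to the lower bound. Call the given number of equations $\ell$, so that
$\ell/n\to\infty$ and $\ell/d\to t$. Fix a small $\eta$ with $t'=t/(1-\eta)<1$,
and work with $m=\lceil\ell/(1-\eta)\rceil$ equations.

The numbers $p_j$ satisfy the hypotheses of Lemma~\ref{lem:smooth}(ii). First,
$p_{i+j}\le p_ip_j$, since a competitor to $x_0x_0^*$ remains one when equations
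are dropped. Second, $p_j\le(C_1n/j)^{j/2}$ for all $j\le m$ and some constant
$C_1$. Otherwise $p_j^{2/j}j/n\to\infty$ along some sequence. That forces
$j/n\to\infty$, and contradicts Lemma~\ref{lem:upper} along a subsequence on
which $j/d$ converges.

Assume $\|x_0\|_2=1$. For the rest of this subsection, $\cA$, $\Delta$, $\cD$ and
$E$ refer to the space $x_0^\perp$ and to the projections of the $a_i$ onto it.
They are independent of the data $b_i$, which are independent with density $f$.
Let $h=\delta^2\eps$ with $\delta$ small, and set
\[
\Delta_0=\{R\in\Delta:\|R\|\le\eps\},\qquad K=\cA\Delta_0 .
\]
Each element of $\Delta$ is the sum of an element of $\Delta_0$ and an element of
$\Delta$ of rank at most $1/\eps$. Use \eqref{eq:net} with $\gamma=\eps^3$. On
$E$, the set $\cA\Delta$ then lies within $\ell_1$ distance $\eps^2m$ of a union
of $e^{o(m)}$ translates of $K$. So $W_h(\cA\Delta)\le e^{o(m)}W_h(K)$ on $E$. By
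\eqref{eq:CS} the contribution of $E^c$ to $\E W_h(\cA\Delta)$ is negligible, and
Corollary~\ref{cor:vol} gives
\begin{equation}\label{eq:low}
\E[W_h(K)1_E]\ge\big((\nu(t')-o(1))\eps\big)^m .
\end{equation}

If $b_\Omega\in K_\Omega$, then a positive matrix of trace at most one, supported
on $x_0^\perp$, solves the equations indexed by $\Omega$. PhaseLift therefore
fails for these equations. To bound the density of $b_\Omega$ on $K_\Omega$, note
that each $R\in\Delta_0$ satisfies $R\preceq R'$ for some $R'\in\cD$, because
$\eps(n-1)\ge1$. On $E$, every $y\in K$ thus has $y\ge0$ and
$\sum_iy_i\le m+o(m)$. In both the real and the complex case,
$f(y)\ge Me^{1-y}$. For $|\Omega|=j$ we conclude that
\[
p_j\ge\E\Big[1_E\int_{K_\Omega}\prod_{i\in\Omega}f(y_i)\,dy\Big]
\ge M^je^{j-m-o(m)}\,\E[1_E\vol(K_\Omega)].
\]
Insert this into Lemma~\ref{lem:smooth}(i). Then apply part (ii) with
$c_j=M^{-j}p_j$ and with $e\delta$ in place of $\delta$. Together with
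\eqref{eq:low}, this yields
\[
\Big(\frac{\nu(t')-o(1)}{1+2\delta}\Big)^m\le(C\delta^{\eta/2})^m+e^{C\eta\log(1/\eta)m}\,(M\eps)^{-\ell}p_\ell ,
\]
where $C$ can be taken independent of the small parameters $\eta$ and $\delta$.
For small $\delta$ the first term on the right is negligible. Recall that
$\eps\sim\sqrt{(1-\eta)n/\ell}$. Letting $n\to\infty$, then $\delta\to0$, then
$\eta\to0$, and using the continuity of $\nu$, we get
\[
\liminf\ p_\ell^{1/\ell}\sqrt{\ell/n}\ \ge\ M\nu(t).
\]
This proves Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem \ref{thm:flat}}

By Theorem~\ref{thm:main}, it suffices to show that
$\P(\mathcal B)\le((M\nu(t)-c)\eps)^m$ for some $c>0$. On $\mathcal B$, let $x_0$
be an offending signal and $X$ another feasible point. Apply the proof of
Lemma~\ref{lem:upper} to $H=(X-x_0x_0^*)/\|X-x_0x_0^*\|_*$. The event $E^c$ and
Case 1 have total probability at most $2\eps^{2m}$. At the cost of a factor
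$e^{o(m)}$, we may thus fix $(v,\theta,S,\tau)$ and $\Omega$, and assume
\eqref{eq:Hp} and \eqref{eq:hit}.

Let $L$ be a large constant and $\zeta$ a small one. Call $i\in\Omega$
\emph{good} if $|z_i-1|\le\zeta$ and $s_i\le\zeta$. We bound two events, and then
show that one of them must occur.

\emph{(a) At least $\zeta m$ indices of $\Omega$ are not good.} The function
$zf(z)$ increases on $(0,1]$ and decreases on $[1,\infty)$, strictly. At an index
that is not good, the density \eqref{eq:dens} is therefore at most
$(1-c_\zeta)M$ for some $c_\zeta>0$. So the bound \eqref{eq:cond} improves by a
factor $(1-c_\zeta)^{\zeta m}$. Taking $\nu'$ close enough to $\nu(t)$ in
Corollary~\ref{cor:vol} gives a bound of the required form.

\emph{(b) Either $\|\sum_ig_ig_i^*\|>Lm$, or else $\|S\|>\sqrt\zeta\,\tau$ and
$s_i\le\zeta$ for at least $m/2$ indices.} This event depends only on the $g_i$.
Its probability is at most $e^{(C-cL)m}+2^m(C\zeta^{1/4})^{m/2}$. Use
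\eqref{eq:cond} and \eqref{eq:CS} with $h=\eps$. For $L$ large and $\zeta$ small,
the contribution is at most $(M\nu(t)\eps/2)^m$.

Suppose that neither event occurs. Then at least $(1-2\zeta)m$ indices are good,
and so $\|S\|\le\sqrt\zeta\,\tau$. Any good index gives
$\theta\ge\tau\xi_i/z_i\ge\tau/2$. Let $u$ be the projection of $v$ onto
$x_0^\perp$, and let $x'$ be the projection of $x_0$ onto $v^\perp$. Then
$v^*u=\|u\|_2^2=\|x'\|_2^2=:\alpha$. Since $H$ is positive semidefinite on
$x_0^\perp$,
\[
0\le u^*Hu\le-\theta\alpha^2+\big(\sqrt\zeta\,\tau+\eps\tau+\eps^{15}\big)\alpha .
\]
As $\tau>\eps^{12}$, this gives $\alpha\le3\sqrt\zeta$. Now
\[
\big|\sqrt{b_i}-\sqrt{(1-\alpha)z_i}\,\big|\le|\ip{g_i}{x'}|,\qquad
\sum_i|\ip{g_i}{x'}|^2\le3L\sqrt\zeta\,m .
\]
If $\zeta$ is small enough in terms of $L$ and the tolerance $\gamma$ of the
theorem, it follows that $|\sqrt{b_i}-1|\le\gamma$ for all but at most
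$\gamma m$ indices. This contradicts the choice of $x_0$.\qed

\subsection{Stability}\label{sec:stab}

To prove Theorem~\ref{thm:stab}, let $H=\hat X-x_0x_0^*$. As in \cite{CL},
comparing the objective values at $\hat X$ and at $x_0x_0^*$ gives
$\|\cA(H)\|_1\le2\|w\|_1$. The matrix $H$ has at most one negative eigenvalue.
Outside the event $\mathcal F$ of Lemma~\ref{lem:upper}, we therefore have
\[
\|H\|_*\le\eps^{-14}\,\frac{\|\cA(H)\|_1}{m}\le2\Big(\frac mn\Big)^7\frac{\|w\|_1}m .
\]
Since $\P(\mathcal F)\ge p_m$, Lemma~\ref{lem:upper} and Theorem~\ref{thm:main}
show that $\P(\mathcal F)$ has the form \eqref{eq:main}.\qed

\medskip
We have not optimized the power 7, but some loss is necessary. Fix $C_0$ and a
unit vector $x_0$. With probability $e^{-Cm}$, where $C$ depends only on $C_0$
and the field, all the intensities $|\ip{a_i}{x_0}|^2$ are below $1/C_0$. The
noise $w=-\cA(x_0x_0^*)$ then erases the data, so $\hat X=0$ solves
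\eqref{eq:l1}, and the error is $1>C_0\|w\|_1/m$. Thus the exponential order in
\cite{CL} is the right one for stability with a fixed constant, although it is
not the right one for exact recovery.

\end{document}
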